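# A Short Proof of the Learning Rates for Sparse Kernel Regression with Coefficient-based $\ell_q$-regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi, Huang, Feng and Suykens (2019) proved that $\ell_1$-regularized regression with a smooth, possibly indefinite kernel converges at a rate that approaches $m^{-1}$ as the smoothness grows. Their proof combines empirical covering numbers, chaining, a local concentration inequality and an iterative bound on the coefficients. We give a self-contained proof that needs none of these. Each kernel expansion is replaced by a nearly unbiased random element of a fixed finite set. The scalar Bernstein inequality is applied on that set, and the resulting bounds are averaged. The argument gives a slightly stronger theorem, and it also yields the convergence and sparsity bounds of the same authors for $0<q<1$.

**Keywords:** Learning Theory, Kernel Regression, Coefficient-based Regularization, Sparsity, Randomized Rounding

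## 1. Introduction and Main Results

Coefficient-based kernel regression fits a linear combination of kernel functions centered at the sample points and penalizes its coefficients. The kernel need not be symmetric or positive semi-definite, and an $\ell_q$-penalty with $0<q\le1$ favors short expansions. This paper shows that the fast convergence rates of the method have an elementary proof.

Let $X\subset\mathbb R^d$ be compact and convex with non-empty interior. Let $\rho$ be a Borel probability measure on $X\times[-M,M]$, where $M\ge1$, with marginal $\rho_X$ and *regression function* $f_\rho(x)=\int y\,d\rho(y|x)$. We write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from $\rho$. For a continuous kernel $K:X\times X\to\mathbb R$, put $K_t=K(\cdot,t)$. For $\mathbf c\in\mathbb R^m$ and $\gamma>0$, put

$$
f_{\mathbf c}=\sum_{i=1}^m c_iK_{x_i},\qquad
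\mathscr E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2,\qquad
\mathscr T_{\gamma,q}(\mathbf c)=\mathscr E_{\mathbf z}(f_{\mathbf c})+\gamma\|\mathbf c\|_q^q,
$$

where $\|\mathbf c\|_q^q=\sum_i|c_i|^q$. The $\ell_1$-regularized estimator is $\hat f_1=f_{\mathbf c_1^{\mathbf z}}$, where $\mathbf c_1^{\mathbf z}$ is any minimizer of $\mathscr T_{\gamma,1}$. The regularity of $f_\rho$ is measured by the reproducing kernel Hilbert space $\mathscr H_{\widetilde K}$ of

$$
\widetilde K(x,x')=\int_XK(x,t)K(x',t)\,d\rho_X(t).
$$

This estimator is the kernelized Lasso of Roth (2004). Its error analysis was developed by Wu and Zhou (2008), Shi et al. (2011), Wang et al. (2013) and Guo and Shi (2013). Theorem 1 of Shi et al. (2019), the main result of that paper, improved their rates as follows. Suppose that $K\in\mathscr C^s(X\times X)$, that $K$ is *admissible* (the functions $K_t$ are linearly independent), and that $f_\rho\in\mathscr H_{\widetilde K}$. Define

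$$
\Theta_s=\frac{d+2s}{2d+2s},
$$

and let $\Theta=\Theta_s$ for $s<1$ and $\Theta=\Theta_{\lfloor s\rfloor}$ for $s\ge1$. If $\gamma=m^{\epsilon-\Theta}$ with $0<\epsilon\le\Theta-\frac12$, then with confidence $1-\delta$,

$$
\|\hat f_1-f_\rho\|_\rho^2\le C_\epsilon\log(6/\delta)\big(\log(2/\delta)+1\big)^6m^{\epsilon-\Theta}.\tag{1}
$$

We prove the following version.

**Theorem 1** *Assume that $K\in\mathscr C^s(X\times X)$ with $s>0$ and that $f_\rho\in\mathscr H_{\widetilde K}$. Fix $a>0$ and let*

$$
\gamma\ge a\,m^{-\Theta_s}\log(2m).\tag{2}
$$

*Then for every $m\in\mathbb N$ and $0<\delta<1$, with confidence $1-\delta$,*

$$
\|\hat f_1-f_\rho\|_\rho^2\le C\log^3(4/\delta)\,\gamma,
$$

*where $C$ does not depend on $m$, $\gamma$ or $\delta$.*

Theorem 1 contains (1). Indeed, $\Theta\le\Theta_s$ and $\log(2m)\le2m^\epsilon/\epsilon$, so $\gamma=m^{\epsilon-\Theta}$ satisfies (2) with $a=\epsilon/2$. Also $1\le\log(4/\delta)\le\log(2/\delta)+1$. In addition, the theorem allows a logarithm in place of $m^\epsilon$, uses the fractional part of $s$, and does not require admissibility.

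For $0<q<1$ the objective is not convex. As in Shi et al. (2019), we consider estimators of the following kind.

**Assumption 1** *The estimator is $\hat f_q=f_{\mathbf c_q^{\mathbf z}}$, where $\mathbf c_q^{\mathbf z}$ is a local minimizer of $\mathscr T_{\gamma,q}$ with $\mathscr T_{\gamma,q}(\mathbf c_q^{\mathbf z})\le\mathscr T_{\gamma,q}(\mathbf c_1^{\mathbf z})$.*

Let $\pi_B(f)=\max\{-B,\min\{f,B\}\}$ be the *projection* of $f$ onto $[-B,B]$, and let $\|\mathbf c\|_0$ be the number of non-zero entries of $\mathbf c$.

**Theorem 2** *Under the hypotheses of Theorem 1, let $\frac d{d+s}<q<1$ and let $\hat f_q$ satisfy Assumption 1. Then with confidence $1-\delta$,*

$$
\|\pi_M(\hat f_q)-f_\rho\|_\rho^2\le C\log(4/\delta)\,\gamma\,m^{1-q},\qquad
\frac{\|\mathbf c_q^{\mathbf z}\|_0}{m}\le C\log(4/\delta)\,\big(q(1-q)\gamma\big)^{-\frac q{2-q}}m^{-q},
$$

*where $C$ does not depend on $m$, $\gamma$ or $\delta$.*

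Suppose that $K\in\mathscr C^\infty$ and $\gamma=m^{-\tau}$ with $1-q<\tau<1$. For any $0<q<1$ we may then choose $s$ so large that $\Theta_s>\tau$ and $\frac d{d+s}<q$. This gives Theorem 3 of Shi et al. (2019), with smaller powers of $\log(1/\delta)$.

The original proof of (1) has three stages. First, a local polynomial reproduction theorem and an entropy bound for convex hulls give empirical covering numbers. Next, symmetrization, the entropy integral and a local concentration inequality of Talagrand type turn these into a risk bound, with further estimates taken from Guo and Shi (2013). Finally, that bound is iterated to control $\|\mathbf c_1^{\mathbf z}\|_1$. We know of no other proof of (1). One could try to shorten it by quoting the entropy theorem of Siegel and Xu (2024) and a general oracle inequality (see, e.g., Steinwart and Christmann (2008); Schölpple et al. (2026)), but the entropy and empirical process arguments would then remain inside the quoted results. Our proof uses Taylor's formula, the variance of a sample mean, and one scalar inequality that is proved in the Appendix.

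Several of its ideas come from earlier work. Sampling from a convex combination is Maurey's method (Pisier (1981)), which was refined for compact dictionaries by Ball and Pajor (1990) and Makovoz (1996). Splitting a smooth dictionary into a local polynomial part and a small remainder underlies the entropy bounds of both Shi et al. (2019) and Siegel and Xu (2024). The latter bound already holds for fractional $s$.

The closest statistical argument is the method of variable-distortion, variable-complexity covers (Barron et al. (2008); Huang et al. (2008); Klusowski and Barron (2016)). It justifies a penalty by comparing each function with a sampled member of a countable class, and we follow that principle. For the $\ell_1$-penalty, Klusowski and Barron (2016) bound the expected risk of a truncated estimator over a fixed dictionary, with exponents up to $\frac12+\frac1{2(d+3)}$. For fixed designs, van de Geer (2007) avoids chaining by sampling, while retaining symmetrization, contraction and concentration of suprema. Dalalyan et al. (2017), also for fixed designs, exploit covariates that lie near a low-dimensional subspace.

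Our contribution is to sample only the Taylor remainders and to record the bias and variance at *every point* of $X$. One finite set, chosen before the data, then serves for both the empirical and the true risk. A single inequality bounds the error and the coefficients together.

Section 2 collects the preliminaries and Section 3 constructs the finite sets. Theorem 1 is proved in Section 4 and Theorem 2 in Section 5.

## 2. Preliminaries

The hypotheses of Theorem 1 are in force from now on. The letter $C$ denotes a constant that may change from line to line and depends only on $X,K,s,M,\|f_\rho\|_{\mathscr H_{\widetilde K}},a$ and $q$. We abbreviate

$$
L=\log(4/\delta)\ge1,\qquad\kappa=\max\{1,\|K\|_\infty\},\qquad\pi=\pi_{2M},\qquad D_{\mathbf z}(f)=\mathscr E_{\mathbf z}(f)-\mathscr E_{\mathbf z}(f_\rho).
$$

Projecting at level $2M$ will let us remove the projection at the end.

The condition $K\in\mathscr C^s$ means that the derivatives of order at most $\lfloor s\rfloor$ are continuous on $X\times X$ and that, for non-integer $s$, those of order $\lfloor s\rfloor$ are Hölder continuous with exponent $s-\lfloor s\rfloor$. Since $X$ is convex, Taylor's formula gives, for $t,\omega\in X$,

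$$
\Big\|K_t-\sum_{|\alpha|<s}(t-\omega)^\alpha\,\frac{\partial_t^\alpha K(\cdot,\omega)}{\alpha!}\Big\|_\infty\le C|t-\omega|^s,\qquad
\|K_t-K_\omega\|_\infty\le C|t-\omega|^{\min\{s,1\}}.\tag{3}
$$

If a kernel has a feature map $\Phi$ into a Hilbert space, its reproducing kernel Hilbert space consists of the functions $\langle g,\Phi(\cdot)\rangle$, and the norm of such a function is the least possible $\|g\|$ (Steinwart and Christmann (2008), Theorem 4.21). The kernel $\widetilde K$ has the feature map $x\mapsto K(x,\cdot)\in L^2_{\rho_X}$. Hence the hypothesis on $f_\rho$ says that

$$
f_\rho(x)=\int_XK(x,t)g(t)\,d\rho_X(t)\quad\text{for some $g$ with }\|g\|_\rho=\|f_\rho\|_{\mathscr H_{\widetilde K}}.\tag{4}
$$

The only concentration result we need is this standard form of Bernstein's inequality.

**Lemma 3** *Let $\xi_1,\dots,\xi_m$ be independent, with $|\xi_i|\le b$ and $\mathbb E\xi_i^2\le V$. For every $u>0$, with confidence $1-e^{-u}$,*

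$$
\frac1m\sum_{i=1}^m(\xi_i-\mathbb E\xi_i)\le\frac Vb+\frac{bu}m.
$$

## 3. Rounding the hypothesis space under $\ell_1$-constraint

Let $\mathscr B_1$ be the set of finite sums $\sum_i\mu_iK_{v_i}$ with $v_i\in X$ and $\sum_i|\mu_i|\le1$. The following lemma involves neither $\rho$ nor the sample.

**Lemma 4** *Let $n\in\mathbb N$ and $\eta_n=n^{-1-2s/d}$. There is a finite set $\mathscr G_n$ of continuous functions on $X$, with $\log|\mathscr G_n|\le Cn\log(2n)$, such that for every $f\in\mathscr B_1$ some random element $G$ of $\mathscr G_n$ satisfies*

$$
|\mathbb EG(x)-f(x)|\le C\eta_n,\qquad\mathbb E\big(G(x)-f(x)\big)^2\le C\eta_n,\qquad\forall x\in X.\tag{5}
$$

**Proof** Call a subset *$\Delta$-dense* if every point of the ambient set is within distance $\Delta$ of it. For $0<\Delta\le1$, the bounded set $X$ has a $\Delta$-dense subset of at most $C\Delta^{-d}$ points. Let $\Omega$ be such a subset for $\Delta=n^{-1/d}$. List the functions $\partial_t^\alpha K(\cdot,\omega)/\alpha!$ with $\omega\in\Omega$ and $|\alpha|<s$ as $\phi_1,\dots,\phi_J$. Then $J\le Cn$ and $\|\phi_j\|_\infty\le C$. Applying (3) at a point $\omega\in\Omega$ nearest to $t$, we get

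$$
K_t=\sum_{j=1}^Jp_j(t)\phi_j+r_t,\qquad|p_j(t)|\le1,\qquad\|r_t\|_\infty\le Cn^{-s/d},\tag{6}
$$

where each $p_j(t)$ is either $0$ or a monomial $(t-\omega)^\alpha$.

Let $f=\sum_i\mu_iK_{v_i}\in\mathscr B_1$. Let the random pair $(\sigma,t)$ equal $(\operatorname{sgn}\mu_i,v_i)$ with probability $|\mu_i|$, and $(0,v_1)$ with the remaining probability. Thus $f=\mathbb E[\sigma K_t]$. Take independent copies $(\sigma_l,t_l)$, $1\le l\le n$, and define

$$
F=f+\frac1n\sum_{l=1}^n\big(\sigma_lr_{t_l}-\mathbb E[\sigma r_t]\big).
$$

For every $x$ we have $\mathbb EF(x)=f(x)$ and $\operatorname{Var}F(x)\le n^{-1}\sup_t\|r_t\|_\infty^2\le C\eta_n$. Substituting (6) shows that

$$
F=\frac1n\sum_{l=1}^n\sigma_lK_{t_l}+\sum_{j=1}^J\beta_j\phi_j,\tag{7}
$$

where $\beta_j=\mathbb E[\sigma p_j(t)]-\frac1n\sum_l\sigma_lp_j(t_l)\in[-2,2]$.

Fix an $\eta_n^{1/\min\{s,1\}}$-dense subset of $X$ and an $(\eta_n/J)$-dense subset of $[-2,2]$, each with at most $(2n)^C$ points. Let $\mathscr G_n$ consist of all functions of the form (7) with $\sigma_l\in\{-1,0,1\}$ and with $t_l$ and $\beta_j$ in these two subsets. Then $|\mathscr G_n|\le3^n(2n)^{C(n+J)}$, as required. Obtain $G$ from $F$ by moving each $t_l$ and $\beta_j$ to a nearest point of its subset. By the second bound in (3), $\|G-F\|_\infty\le C\eta_n$. Since $\eta_n\le1$, (5) follows. ∎

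**Remark 5** *For any probability measure $Q$ on $X$, integrating the second bound in (5) shows that $\mathscr G_n$ covers $\mathscr B_1$ in $L^2_Q$ at radius $C\sqrt{\eta_n}$. So the logarithm of the covering number at radius $\varepsilon\le1$ is at most $C\varepsilon^{-2d/(d+2s)}\log(2/\varepsilon)$. For convex $X$ this recovers Theorem 11 of Shi et al. (2019). We do not use this corollary, because it discards the bound on the bias. Replacing $f$ by a nearby function can change the empirical loss by order $\sqrt{\eta_n}$, whereas replacing it by $G$ changes the loss by only $O(\eta_n)$ on average. This is why no chaining is needed.*

## 4. Convergence analysis

We first bound the error and the coefficients of any expansion by its objective value. We then exhibit one expansion whose objective value is small.

### 4.1. Bounding the error and the coefficients together

**Proposition 6** *There is an event of probability at least $1-\delta/2$ on which, for every $\frac d{d+s}<q\le1$ and every $\mathbf c\in\mathbb R^m$,*

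$$
\|\pi(f_{\mathbf c})-f_\rho\|_\rho^2+\gamma\|\mathbf c\|_q^q\le4\big\{\mathscr T_{\gamma,q}(\mathbf c)-\mathscr E_{\mathbf z}(f_\rho)\big\}+CL\gamma.\tag{8}
$$

**Proof** *Step 1: a union bound.* For a fixed continuous function $h$, let

$$
\xi=(\pi(h)(x)-y)^2-(f_\rho(x)-y)^2=\big(\pi(h)(x)-f_\rho(x)\big)\big(\pi(h)(x)+f_\rho(x)-2y\big).
$$

Then $\mathbb E\xi=\|\pi(h)-f_\rho\|_\rho^2$, $|\xi|\le15M^2$ and $\mathbb E\xi^2\le25M^2\,\mathbb E\xi$. The sample mean of $\xi$ is $D_{\mathbf z}(\pi(h))$, which is at most $D_{\mathbf z}(h)$ because $|y_i|\le M$. Lemma 3, applied to $-\xi$ with $b=50M^2$, shows that with confidence $1-e^{-u}$,

$$
\|\pi(h)-f_\rho\|_\rho^2\le2D_{\mathbf z}(h)+100M^2\frac um.\tag{9}
$$

For $R\in\mathbb N$ put

$$
n(R)=\big\lceil(mR^2)^{1-\Theta_s}\big\rceil,\qquad u_R=\log\big(4R^2|\mathscr G_{n(R)}|/\delta\big).
$$

Our event is that (9) holds with $u=u_R$ for all $R\in\mathbb N$ and all $h\in R\,\mathscr G_{n(R)}$. It fails with probability at most $\sum_R\delta/(4R^2)\le\delta/2$.

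*Step 2: averaging.* Fix a sample in this event and a vector $\mathbf c$. Write $f=f_{\mathbf c}$, $R=\lfloor\|\mathbf c\|_1\rfloor+1$ and $n=n(R)$. Apply Lemma 4 to $f/R\in\mathscr B_1$ and put $H=RG$. Expectations in this step are over $G$ alone. Since $|f(x)-y|\le\kappa R+M\le CR$ for $|y|\le M$, (5) gives

$$
\mathbb E(H(x)-y)^2-(f(x)-y)^2=2(f(x)-y)\big(\mathbb EH(x)-f(x)\big)+\mathbb E\big(H(x)-f(x)\big)^2\le CR^2\eta_n.
$$

Hence $\mathbb ED_{\mathbf z}(H)\le D_{\mathbf z}(f)+CR^2\eta_n$. Every value of $H$ satisfies (9) with $u=u_R$, and $\pi$ is $1$-Lipschitz. Therefore

$$
\begin{aligned}
\|\pi(f)-f_\rho\|_\rho^2&\le2\,\mathbb E\|\pi(H)-f_\rho\|_\rho^2+2\,\mathbb E\|H-f\|_\rho^2\\
&\le4D_{\mathbf z}(f)+C\Big(R^2\eta_n+\frac{u_R}m\Big).
\end{aligned}\tag{10}
$$

*Step 3: absorbing the remainder.* Let $\theta=2-2\Theta_s=\frac d{d+s}$. Because $(1-\Theta_s)(1+2s/d)=\Theta_s$, the choice of $n$ gives

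$$
R^2\eta_n\le R^\theta m^{-\Theta_s},\qquad\frac nm\le2R^\theta m^{-\Theta_s},\qquad u_R\le L+Cn\log(2mR).
$$

By (2) and the inequality $\log(2mR)\le(1+2\log R)\log(2m)$, the last term of (10) is at most

$$
C\gamma R^\theta(1+\log R)+CL\gamma.
$$

Since $\theta<q$, the function $CR^\theta(1+\log R)-R^q$ is bounded above for $R\ge1$. Moreover $R^q\le(1+\|\mathbf c\|_1)^q\le1+\|\mathbf c\|_q^q$. Thus

$$
\|\pi(f)-f_\rho\|_\rho^2\le4D_{\mathbf z}(f)+\gamma\|\mathbf c\|_q^q+CL\gamma.
$$

This implies (8), because $\mathscr T_{\gamma,q}(\mathbf c)-\mathscr E_{\mathbf z}(f_\rho)=D_{\mathbf z}(f)+\gamma\|\mathbf c\|_q^q$. ∎

### 4.2. Bounding the minimum of the objective

As in Guo and Shi (2013), we replace an integral against $\rho_X$ by a sample mean. They apply this to a Tikhonov approximation of $f_\rho$. Here it is enough to truncate $g$ in (4).

**Proposition 7** *With confidence $1-\delta/2$,*

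$$
\mathscr T_{\gamma,1}(\mathbf c_1^{\mathbf z})-\mathscr E_{\mathbf z}(f_\rho)\le CL\gamma.
$$

**Proof** Let $u=\log(10m/\delta)>1$. By (2), $u/m\le CL\gamma$. If $u\ge m$, the claim follows from $\mathscr T_{\gamma,1}(\mathbf 0)\le M^2\le M^2u/m$. Otherwise put

$$
B=\sqrt{m/u}>1,\qquad w_i=\frac1m\pi_B(g)(x_i),\qquad\mathbf w=(w_i)_{i=1}^m.
$$

Let $\psi:X\to[-1,1]$ be a fixed measurable function. Apply Lemma 3 to $\pm\psi(x_i)\pi_B(g)(x_i)$ with $b=B$ and $V=\|g\|_\rho^2$. Since $Bu/m=1/B$ and $|g-\pi_B(g)|\le g^2/B$, with confidence $1-2e^{-u}$ we have

$$
\Big|\sum_{i=1}^mw_i\psi(x_i)-\int_X\psi g\,d\rho_X\Big|\le\frac{2\|g\|_\rho^2+1}B.\tag{11}
$$

The choice $\psi=\operatorname{sgn}g$ gives $\|\mathbf w\|_1\le C$.

Next fix $j$, condition on $x_j$, and take $\psi=K(x_j,\cdot)/\kappa$. Inequality (11) applies once the $j$-th term of the sum is evaluated at a fresh independent draw from $\rho_X$. This replacement changes the sum by at most $2B/m\le2/B$. By (4), with confidence $1-2e^{-u}$,

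$$
|f_{\mathbf w}(x_j)-f_\rho(x_j)|\le\frac AB,\qquad\text{where }A=\kappa\big(2\|g\|_\rho^2+3\big).\tag{12}
$$

Finally, condition on inputs $x_1,\dots,x_m$ for which (12) holds for all $j$. The numbers $h_j=f_{\mathbf w}(x_j)-f_\rho(x_j)$ are then fixed, and

$$
D_{\mathbf z}(f_{\mathbf w})=\frac1m\sum_{j=1}^mh_j^2+\frac1m\sum_{j=1}^m2h_j\big(f_\rho(x_j)-y_j\big).
$$

The terms of the second sum are independent, centered and bounded by $4MA/B$. Lemma 3 with $b=4MA$ and $V=(4MA/B)^2$ gives $D_{\mathbf z}(f_{\mathbf w})\le(A^2+8MA)u/m$ with conditional confidence $1-e^{-u}$.

The total probability of failure is at most $(2m+3)e^{-u}\le\delta/2$. When nothing fails, the minimality of $\mathbf c_1^{\mathbf z}$ yields

$$
\mathscr T_{\gamma,1}(\mathbf c_1^{\mathbf z})-\mathscr E_{\mathbf z}(f_\rho)\le D_{\mathbf z}(f_{\mathbf w})+\gamma\|\mathbf w\|_1\le CL\gamma.\qquad∎
$$

### 4.3. Deriving the convergence rate

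**Proof of Theorem 1.** With confidence $1-\delta$, the conclusions of Propositions 6 and 7 both hold. Taking $q=1$ and $\mathbf c=\mathbf c_1^{\mathbf z}$ in (8), we obtain

$$
\|\pi(\hat f_1)-f_\rho\|_\rho^2\le CL\gamma,\qquad\|\mathbf c_1^{\mathbf z}\|_1\le CL.\tag{13}
$$

In particular $|\hat f_1-f_\rho|\le\kappa\|\mathbf c_1^{\mathbf z}\|_1+M\le CL$ on $X$. Where $|\hat f_1|\le2M$, we have $\pi(\hat f_1)=\hat f_1$. Everywhere else, $|\pi(\hat f_1)-f_\rho|\ge M\ge1$. In both cases

$$
|\hat f_1-f_\rho|\le CL\,|\pi(\hat f_1)-f_\rho|.
$$

Squaring, integrating and using (13) gives $\|\hat f_1-f_\rho\|_\rho^2\le CL^3\gamma$. ∎

## 5. Sparsity analysis

Proposition 6 holds for every coefficient vector, so local minimizers need no further probabilistic estimate. The two deterministic steps below are those of Shi et al. (2019). The lower bound on the non-zero coefficients goes back to Chen et al. (2010).

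**Proof of Theorem 2.** We work on the event used for Theorem 1. By Assumption 1 and Hölder's inequality,

$$
\mathscr T_{\gamma,q}(\mathbf c_q^{\mathbf z})\le\mathscr T_{\gamma,q}(\mathbf c_1^{\mathbf z})\le\mathscr T_{\gamma,1}(\mathbf c_1^{\mathbf z})+\gamma m^{1-q}\|\mathbf c_1^{\mathbf z}\|_1^q.
$$

By Proposition 7 and (13), the right-hand side is at most $\mathscr E_{\mathbf z}(f_\rho)+CL\gamma m^{1-q}$. So (8) gives

$$
\|\pi(\hat f_q)-f_\rho\|_\rho^2+\gamma\|\mathbf c_q^{\mathbf z}\|_q^q\le CL\gamma m^{1-q}.\tag{14}
$$

The first claim follows, since $|f_\rho|\le M$ implies $|\pi_M(\hat f_q)-f_\rho|\le|\pi(\hat f_q)-f_\rho|$.

Let $c_i$ be a non-zero entry of $\mathbf c_q^{\mathbf z}$. At a local minimizer, the second derivative of $\mathscr T_{\gamma,q}$ in this coordinate is non-negative. Hence

$$
\gamma q(1-q)|c_i|^{q-2}\le\frac2m\sum_{j=1}^mK(x_j,x_i)^2\le2\kappa^2,
$$

that is, $|c_i|^q\ge\big(\gamma q(1-q)/(2\kappa^2)\big)^{q/(2-q)}$. Summing over the non-zero entries gives

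$$
\|\mathbf c_q^{\mathbf z}\|_0\le\Big(\frac{2\kappa^2}{\gamma q(1-q)}\Big)^{\frac q{2-q}}\|\mathbf c_q^{\mathbf z}\|_q^q.
$$

By (14), $\|\mathbf c_q^{\mathbf z}\|_q^q\le CLm^{1-q}$, which proves the second claim. ∎

## 6. Conclusion

Theorems 1 and 3 of Shi et al. (2019) follow, for all sample sizes and confidence levels, from one rounding lemma and the scalar Bernstein inequality. The rounding is nearly unbiased, so a union bound takes the place of chaining. Its cost grows more slowly than the penalty, so the coefficients are controlled without iteration. We have not treated the other results of that paper, namely the rates under weaker approximation conditions and the convergence of the thresholding algorithm.

## Appendix A. Proof of Lemma 3

Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb Ee^{\xi_i/b}\le\exp(\mathbb E\xi_i/b+V/b^2)$. By independence, the variable $S=b^{-1}\sum_i(\xi_i-\mathbb E\xi_i)-mV/b^2$ satisfies $\mathbb Ee^S\le1$. Markov's inequality gives $\operatorname{Prob}(S>u)\le e^{-u}$, which is the claim. ∎

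## References

K. Ball and A. Pajor. The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, London Mathematical Society Lecture Note Series 158, pages 25–32, 1990.

A. R. Barron, C. Huang, J. Q. Li, and X. Luo. The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift in Honor of Jorma Rissanen*, 2008.

X. Chen, F. Xu, and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM Journal on Scientific Computing*, 32:2832–2852, 2010.

A. S. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 23:552–581, 2017.

Z. C. Guo and L. Shi. Learning with coefficient-based regularization and $\ell_1$-penalty. *Advances in Computational Mathematics*, 39:493–510, 2013.

C. Huang, G. H. L. Cheang, and A. R. Barron. Risk of penalized least squares, greedy selection and $\ell_1$-penalization for flexible function libraries. Manuscript, 2008.

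J. M. Klusowski and A. R. Barron. Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434, 2016.

Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85:98–109, 1996.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique, 1981.

V. Roth. The generalized Lasso. *IEEE Transactions on Neural Networks*, 15:16–28, 2004.

M. Schölpple, F. Liu, and I. Steinwart. Self-regularized learning methods. arXiv:2603.17160, 2026.

L. Shi, Y. L. Feng, and D. X. Zhou. Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces. *Applied and Computational Harmonic Analysis*, 31:286–302, 2011.

L. Shi, X. Huang, Y. Feng, and J. A. K. Suykens. Sparse kernel regression with coefficient-based $\ell_q$-regularization. *Journal of Machine Learning Research*, 20:1–44, 2019.

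J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24:481–537, 2024. arXiv:2101.12365.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, New York, 2008.

S. A. van de Geer. On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. In *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes–Monograph Series 55, pages 121–134, 2007.

H. Y. Wang, Q. W. Xiao, and D. X. Zhou. An approximation theory approach to learning with $\ell^1$ regularization. *Journal of Approximation Theory*, 167:240–258, 2013.

Q. Wu and D. X. Zhou. Learning with sample dependent hypothesis spaces. *Computers & Mathematics with Applications*, 56:2896–2907, 2008.
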